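# Constrained Bi-Level Optimization: How Many Multipliers Does a Smooth Reformulation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Yu, Zeng and Zhang obtain a smooth single-level reformulation of Bi-Level Optimization (BLO) with coupled convex constraints by adding one auxiliary variable per constraint. We determine how far this number can be reduced by any smooth gap function. Let $d$ be the smaller of the number of constraints and the number of upper-level variables, and allow $k\le d$ auxiliary variables in a box. For $k\ge1$, an exact reformulation with a quadratic error bound can always be made $C^{1,k/d}$, and a single instance rules out every larger Hölder exponent. If lower-level optimality is required only to accuracy $\varepsilon$, the optimal worst-case Lipschitz constant of the gradient is $\Theta(\varepsilon^{-2(d-k)/(d+k)})$. If the auxiliary variables must also be free of spurious stationary points, it is $\Theta((d-k)\varepsilon^{-2})$ for $k<d$. In that case, omitting one multiplier costs the same power of $\varepsilon$ as omitting all of them. All lower bounds hold for strongly convex quadratic lower-level objectives. The matching constructions replace the quadratic kernel of the proximal Lagrangian value function, in the general case by a kernel built from a space-filling map.

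## 1 Introduction

We study the constrained BLO problem

$$
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{\theta\in Y}\{f(x,\theta):g(x,\theta)\le0\}. \tag{1}
$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are convex, the lower-level (LL) objective $f$ is convex in $y$, and $g$ has $p$ jointly convex components. Throughout,

$$
C:=\{(x,y)\in X\times Y:g(x,y)\le0\},\qquad d:=\min\{n,p\}.
$$

Hessian-free methods usually replace the condition $y\in S(x)$ by a scalar inequality and then penalize it. When $g$ depends on the upper-level (UL) variable $x$, the inequalities obtained from the value function and from the Moreau envelope [8] are nonsmooth in general.

Yao, Yu, Zeng and Zhang [20] remove this nonsmoothness with their proximal Lagrangian value function, which depends on an additional vector $z\in[0,r]^p$. The resulting gap function has a Lipschitz gradient, dominates the squared LL residual, and is convex in $z$. Its smoothness is what permits constant step sizes in their algorithm LV-HBA. The later reformulations in [19, 2] also carry a full multiplier vector.

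This raises two questions. *How many auxiliary variables are necessary? What is the best smoothness attainable with fewer?*

**Table 1.** Reformulations of (1). Here $L$ is the Lipschitz constant of the gradient. "Trap-free" means that the auxiliary variables have no spurious stationary points (Definition 2.2).

| Reformulation | Auxiliary variables | Accuracy | Smoothness | Trap-free |
|---|---|---|---|---|
| Moreau envelope [8] | $0$ | exact | nonsmooth | not applicable |
| Proximal Lagrangian [20] | $p$ | exact | $C^{1,1}$ | yes |
| Theorems 3.1 and 3.3 | $d$, optimal | exact | $C^{1,1}$ | yes |
| Theorem 3.1 | $k<d$ | $\varepsilon$ | $L=\Theta((d-k)\varepsilon^{-2})$ | yes |
| Theorem 3.2 | $k<d$ | $\varepsilon$ | $L=\Theta(\varepsilon^{-2(d-k)/(d+k)})$ | not required |
| Theorem 3.3 | $1\le k<d$ | exact | $C^{1,k/d}$, optimal | not required |

### 1.1 Main Contributions

We answer both questions with matching bounds. The lower bounds assume nothing about the formula defining the reformulation or the cost of evaluating it.

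- The $p$ auxiliary variables of [20] can be reduced to $\min\{n,p\}$ while keeping the three properties above. No further reduction is possible.
- We determine the exact trade-off between the number of auxiliary variables and smoothness, for both exact and approximate reformulations. One auxiliary variable always suffices for continuous differentiability, whereas a Lipschitz gradient can require $d$.
- We determine the trade-off for trap-free reformulations, including its dependence on $d-k$.
- We show that keeping $C$ as a hard constraint, as [20] does, is also necessary for a uniform quadratic error bound.

### 1.2 Related Work

**Reformulations for constrained BLOs.** The closest work is [20]. Its value function is a special case of the construction in Section 2.2. The regularized gap function of [19] avoids projection onto $C$, and Proposition 3.4 identifies a cost of doing so. Bai, Zeng and Zhang [2] analyze limits of its approximate stationary points and introduce a variant with slack variables. Under strong convexity and a linear independence constraint qualification, the ordinary value function is differentiable and can be used directly [9]. Dempe and Dutta [6] showed that adding multipliers can create local solutions. We know of no earlier lower bound on the number of auxiliary variables in a smooth reformulation of (1).

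**Smoothing.** For $k=0$, our rate is the familiar one: approximating a Lipschitz convex function within $\delta$ costs curvature of order $1/\delta$ [13, 3]. Samakhoana and Grimmer [16] characterize the optimal smoothings of sublinear functions. These works do not add variables. Our results cover the whole range between that regime and the exact lifting of [20]. Section A.1 credits the proof techniques.

## 2 Compressed Proximal Lagrangian Value Function Approach

Norms are Euclidean unless marked otherwise. A function on a convex set is $C^1$ if it has a continuous gradient field whose integral along each segment gives its increment. It is *$(H,\alpha)$-smooth* if that field is $\alpha$-Hölder with constant $H$. We write $C^{1,\alpha}$ when $H$ is unspecified, and *$L$-smooth* for $(L,1)$-smooth. The standing assumptions are listed in Section 3.1.

### 2.1 Reformulation via Gap Functions

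For $(x,y)\in C$, let $v(x,y)$ and $\pi(x,y)$ be the value and the minimizer of

$$
\min_\theta\Big\{f(x,\theta)+\tfrac12\|\theta-y\|^2:(x,\theta)\in C\Big\}.
$$

Any other proximal parameter reduces to this one by rescaling $f$. The *LL residual* $\rho(x,y):=\|y-\pi(x,y)\|$ vanishes exactly when $y\in S(x)$. Strong convexity of the proximal problem gives

$$
f(x,y)-v(x,y)\ge\tfrac12\rho(x,y)^2. \tag{2}
$$

If $f(x,\cdot)$ is $1$-strongly convex, then $\pi(x,\cdot)$ is a $\frac12$-contraction fixing the solution $y^*(x)$. In that case

$$
\rho(x,y)\ge\tfrac12\|y-y^*(x)\|. \tag{3}
$$

As in [20], the auxiliary variables range over a box, which we normalize to $W:=[0,1]^k$.

**Definition 2.1.** A function $G:C\times W\to\mathbb R$ is an *$\varepsilon$-gap function with $k$ auxiliary variables* if:

- **(G1)** whenever $y\in S(x)$, there is $w\in W$, called a *witness*, with $G(x,y,w)\le0$;
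- **(G2)** whenever $\rho(x,y)\ge\varepsilon$, we have $G(x,y,w)\ge\varepsilon^2$ for all $w\in W$.

It is *exact* if these conditions hold for every $\varepsilon>0$.

The associated reformulation minimizes $F$ over $C\times W$ subject to $G\le0$. It retains every feasible point of (1) and excludes every point with residual at least $\varepsilon$.

For fixed $\varepsilon$, the margin $\varepsilon^2$ is only a normalization, since any positive margin can be rescaled to it. Exactness includes the error bound $\max\{G,0\}\ge\rho^2$. This is a residual version of the squared-distance bounds used for penalty methods in [17].

**Definition 2.2.** A $C^1$ gap function is *trap-free* if, whenever $y\in S(x)$, every first-order stationary point of $\min_{w\in W}G(x,y,w)$ is a witness.

Every $C^1$ gap function that is convex in $w$ is trap-free.

### 2.2 Value Functions with a General Kernel and Their Gradients

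We first write the LL constraint in the *standard form*

$$
g(x,y)\in-\mathcal K\subset\mathbb R^d.
$$

If $p\le n$, take $\mathcal K=\mathbb R^d_+$. If $n<p$, enlarge the LL variable to $(\hat x,y)\in C$, use the constraint $x-\hat x=0$, and take $\mathcal K=\{0\}$. Lemma A.1 justifies this reduction.

For a kernel $\Phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ that is convex in its first argument, define

$$
V_\Phi(x,y,w):=\min_{\theta\in Y,\;u\in\mathcal K}\Big\{f(x,\theta)+\tfrac12\|\theta-y\|^2+\Phi\big(g(x,\theta)+u,\,w\big)\Big\}. \tag{4}
$$

This is a convex problem in $(\theta,\xi)$, where $\xi=g(x,\theta)+u$. For the original inequality constraints, the kernel $\langle z,\xi\rangle+\frac{\gamma_2}{2}\|\xi\|^2$ gives the proximal Lagrangian value function $v_\gamma$ of [20] with $\gamma_1=1$.

For the kernels below, (4) has a unique minimizer. With $\lambda=\nabla_\xi\Phi(\xi,w)$ evaluated there, Lemma A.3 gives

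$$
\nabla V_\Phi(x,y,w)=\big(\nabla_xf(x,\theta)+\nabla_xg(x,\theta)^\top\lambda,\;\;y-\theta,\;\;\nabla_w\Phi(\xi,w)\big). \tag{5}
$$

Only first derivatives of the problem data appear. Our gap function is

$$
G_\Phi:=4(f-V_\Phi)-\varepsilon^2. \tag{6}
$$

### 2.3 The Proposed Kernels

Suppose that the multipliers of the standard form can be chosen in $[-r,r]^d$.

**Coordinate kernel.** Keep $k$ multipliers and compensate for the others with a larger quadratic term:

$$
\Phi(\xi,w)=r\sum_{i=1}^k(2w_i-1)\xi_i+\frac\beta2\|\xi\|^2,\qquad \beta=1+\frac{2(d-k)r^2}{\varepsilon^2}. \tag{7}
$$

**Space-filling kernel.** Let $1\le k<d$ and $\alpha=k/d$. Lemma A.4 provides an $\alpha$-Hölder map $\sigma:\mathbb R^k\to[-r,r]^d$ that maps $W$ onto the whole multiplier box.

Substituting $\sigma(w)$ directly for the multiplier would lose differentiability. We therefore mollify it at the scale of the constraint violation. Fix a smooth probability density $\varphi$ supported in the unit ball, and let

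$$
\Sigma(\tau,w)=\int\sigma(w-\tau\zeta)\varphi(\zeta)\,d\zeta.
$$

For a sufficiently large constant $c_0=c_0(d,k,r)\ge1$, define

$$
\Phi(\xi,w)=\langle\Sigma(\tau,w),\xi\rangle+c_0(\tau^{1+\alpha}-h^{1+\alpha}),\qquad
\tau=\sqrt{\|\xi\|^2+h^2},\qquad c_0h^{1+\alpha}=\frac{\varepsilon^2}{4}. \tag{8}
$$

The power term restores convexity in $\xi$.

## 3 Sharp Smoothness Analysis

### 3.1 General Assumptions

**Assumption 3.1 (Lower-Level Data).** The sets $X,Y$ are compact and convex. The functions $f,g$ are continuously differentiable near $X\times Y$. On $X\times Y$:

1. $f$ is $L_f$-smooth and convex in $y$, and $\|\nabla_yf\|\le B$.
2. Each $g_i$ is jointly convex. The Jacobian $\nabla g$ is $L_g'$-Lipschitz and has operator norm at most $L_g$.

**Assumption 3.2 (Lower-Level Multipliers).** For each $x\in X$, the set $S(x)$ is nonempty, and some $\lambda\in[0,r]^p$ satisfies

$$
f(x,\theta)+\langle\lambda,g(x,\theta)\rangle\ge f(x,y)\qquad(\theta\in Y,\ y\in S(x)). \tag{9}
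$$

This is the setting of [20] with compact domains and a truncation radius that contains multipliers. An *instance* is an LL problem satisfying both assumptions. The UL objective plays no role.

### 3.2 Upper and Lower Bounds

Fix $n,p\ge1$. In the upper bounds, $c$ depends only on $n,p,k,L_f,L_g,L_g',B,r$. The hard instances in Theorems 3.1–3.3 have a $1$-strongly convex quadratic LL objective and share the bounds

$$
L_f=2,\qquad L_g=\sqrt2,\qquad L_g'=0,\qquad B=12\sqrt d,\qquad r=8. \tag{10}
$$

**Theorem 3.1 (Trap-free reformulations).** *Let $0<\varepsilon\le1/2$.*

(i) *For $0\le k\le d$, every instance has an $L$-smooth $\varepsilon$-gap function with $k$ auxiliary variables that is convex in $w$ and satisfies*

$$
L\le c\Big(1+\frac{d-k}{\varepsilon^2}\Big).
$$

*For $k=d$, it can be chosen exact. If $g$ is affine and $p\le n$, then $c$ depends only on $L_f,L_g,r$.*

(ii) *There is an instance with polyhedral $X,Y$ on which every $L$-smooth trap-free $\varepsilon$-gap function with $k<d$ auxiliary variables satisfies*

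$$
L\ge\frac{d-k}{32\,\varepsilon^2}.
$$

Allowing traps improves the exponent, by exactly the following amount.

**Theorem 3.2 (Arbitrary reformulations).** *Let $0\le k<d$ and $0<\varepsilon\le1/2$, and put*

$$
E:=\varepsilon^{-2(d-k)/(d+k)}.
$$

(i) *Every instance has a $cE$-smooth $\varepsilon$-gap function with $k$ auxiliary variables.*

(ii) *If $E\ge2500d^2$, there is an instance with polyhedral $X,Y$ on which every $L$-smooth $\varepsilon$-gap function with $k$ auxiliary variables satisfies $L\ge10^{-6}d^{-2}E$.*

The next result requires no bound on the smoothness constant.

**Theorem 3.3 (Exact reformulations).**

(i) *For $1\le k\le d$, every instance has an exact $C^{1,k/d}$ gap function with $k$ auxiliary variables.*

(ii) *There is a single instance such that, for all $\alpha\in(0,1]$, every exact $C^{1,\alpha}$ gap function needs at least $\alpha d$ auxiliary variables.*

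Thus the worst-case number of auxiliary variables for an exact $C^{1,\alpha}$ gap function is precisely

$$
\big\lceil\alpha\min\{n,p\}\big\rceil.
$$

In particular, the reformulation of [20] uses the optimal number whenever $p\le n$.

Finally, one may try to absorb the constraint $g\le0$ into a gap function that is nonnegative on all of $X\times Y\times W$. No number of auxiliary variables then gives a uniform bound.

**Proposition 3.4.** *For $0<\varepsilon\le1/2$, there is a strongly convex quadratic instance with $(n,m,p)=(1,2,3)$ and data bounded by absolute constants that has the following property. For any $k$, suppose $G$ is nonnegative and $L$-smooth on $X\times Y\times W$ and restricts to an $\varepsilon$-gap function. Then $L\ge1/(8\varepsilon^2)$.*

This applies, for example, to positive multiples of the regularized gap function of [19].

## 4 Hard Instances

We take $n=p=d$. The general case follows by adding unused UL coordinates or constraints $g_i\equiv-1$.

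### 4.1 A Common Template

Let $\Psi:\mathbb R^d\times[0,1]\to[0,\infty)$ be continuous and convex, with $\Psi(0,0)\le1$. Assume that $\Psi(b,s)$ is nonincreasing in $s$ and $1$-Lipschitz in $b$ for the $\ell_1$ norm. Write $y=(b,s,t)$ and $q(t)=t+t^2/2$, and set

$$
\begin{aligned}
X&=\{x:\|x\|_1\le1\},\\
Y&=\{(b,s,t):\|b\|_1\le2,\ 0\le s\le1,\ \Psi(b,s)\le t\le3\},\\
f(x,y)&=q(t)+\tfrac12s^2+\tfrac12\|b-x\|^2+4\textstyle\sum_i(b_i-x_i),\\
g(x,y)&=x-b.
\end{aligned} \tag{11}
$$

We test gap functions at the points $P(x):=\big(x,(x,0,\Psi(x,0))\big)\in C$.

**Lemma 4.1.** *Problem (11) is an instance with the bounds (10). Moreover:*

(a) *If $\Psi(x,\cdot)$ is constant, then $P(x)$ lies in the graph of $S$.*

(b) *If $0<\kappa\le1$ and $\Psi(x,s)=\Psi(x,0)-\kappa s$ for $s\in[0,\kappa]$, then $\rho(P(x))\ge\kappa/2$.*

*Proof.* Assumption 3.1 and its constants follow by differentiation. Since $q$ is increasing and $4$-Lipschitz on $[0,3]$, every $y\in Y$ satisfies

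$$
f(x,y)+8\sum_i\max\{g_i(x,y),0\}\ge q(t)+\tfrac12s^2+4\|b-x\|_1\ge q(\Psi(x,s))+\tfrac12s^2.
$$

Equality holds at $b=x$, $t=\Psi(x,s)$. Hence $y^*(x)=(x,s^*,\Psi(x,s^*))$, where $s^*$ minimizes the last expression over $[0,1]$.

The first expression equals $\max_{\lambda\in[0,8]^d}(f+\langle\lambda,g\rangle)$. The minimax theorem therefore gives (9) with $r=8$.

In case (a), $s^*=0$. In case (b), the last expression has derivative $s-\kappa(1+\Psi(x,s))<0$ on $(0,\kappa)$. Thus $s^*\ge\kappa$, and (3) applies. ∎

The variable $s$ acts as an amplifier: a change of size $\kappa^2$ in $\Psi$ can move the solution by $\kappa$.

### 4.2 The Instance for Trap-Free Reformulations

For Theorem 3.1, take

$$
\Psi(b,s)=\max\{\|b\|_1,\ \kappa^2-\kappa s\},\qquad\kappa=2\varepsilon. \tag{12}
$$

If $\|x\|_1=\kappa^2$, both $P(x)$ and $P(-x)$ lie in the graph of $S$. Their midpoint is $P(0)$, whose residual is at least $\varepsilon$.

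### 4.3 Grid Instances

Take finitely or countably many triples $(M_j,h_j,N_j)$, with $M_j,h_j>0$ and integers $N_j\ge1$. Put $\ell_j=2(N_j+1)h_j$, and assume

$$
\sum_j\ell_j\le1/d,\qquad\sum_jM_j\ell_j\le1. \tag{13}
$$

Choose disjoint open intervals $I_j\subset(0,1/d)$ of lengths $\ell_j$. Define a convex $C^1$ function $\psi(x)=\sum_i\psi_1(x_i)$ by

$$
\psi_1(0)=0,\qquad \psi_1'(t)=\int_0^t\sum_jM_j\mathbf 1_{I_j}.
$$

Then $\nabla\psi\in[0,1]^d$, and $\nabla^2\psi=M_jI$ on $I_j^d$. Let $T_a$ be the tangent affine function of $\psi$ at $a$, so that $T_0\equiv0$. Set

$$
\begin{aligned}
\Gamma_j&=\{\inf I_j+2ih_j:1\le i\le N_j\}^d,\\
\Gamma_j'&=\{a\pm h_je_i:a\in\Gamma_j,\ 1\le i\le d\},\qquad \kappa_j=h_j\sqrt{M_j/2}<1.
\end{aligned}
$$

The grid instance is (11) with

$$
\Psi(b,s)=\sup\Big(\{T_a(b):a\in\{0\}\cup\textstyle\bigcup_j\Gamma_j\}\ \cup\ \bigcup_j\{T_a(b)-\kappa_js:a\in\Gamma_j'\}\Big). \tag{14}
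$$

Lemma A.6 shows that points of $\Gamma_j$ give solutions, while their neighbors in $\Gamma_j'$ have residual at least $\kappa_j/2$. This forces the witnesses of different grid points to be separated.

## 5 Conclusions

The proximal Lagrangian reformulation can be compressed to $\min\{n,p\}$ auxiliary variables, and the loss from any further compression is now known exactly in order.

These bounds concern smoothness, which determines the step sizes in standard descent analyses. They are not lower bounds on iteration counts. The space-filling kernel establishes sharpness, but we do not propose it as a practical method: by Theorem 3.1, its advantage for small $\varepsilon$ forces traps on some instances. It remains open what happens if spurious local minima are forbidden but saddle points are allowed.

## A Appendix

Section A.1 credits the techniques. Section A.2 verifies the reformulation, and Section A.3 contains the auxiliary lemmas. Sections A.4–A.7 prove the results of Section 3.

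### A.1 Expanded Related Work

**Lower bounds.** Yomdin [21] studies which nonsmooth functions are suprema of smooth families. Borsuk–Ulam arguments against continuous encodings are standard for nonlinear widths [7], as are packing arguments against Lipschitz parametrizations [14]. Our factor $d-k$ parallels the Pietsch–Stesin formula for the widths of a cube; see [15]. Testing the midpoint of two points with a common witness resembles the midpoint lemma of [11].

**Upper bounds.** Copying the parameter into the LL problem is a standard sensitivity device. Nonquadratic augmented Lagrangians go back at least to [10], and mollification at a variable scale is a Whitney-type extension technique. Lemma A.3 extends the monotonicity argument of [20] to kernels with varying curvature.

Lemma A.4 is known. Sharp Hölder surjections were obtained from Stong's theorem [18] in [1]. We include a short derivation, using a counting argument in the style of [5].

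### A.2 Equivalence Results for the Reformulation

**Lemma A.1.** *Let $n<p$. The standard form of Section 2.2 preserves solutions and residuals. It satisfies (9) with a multiplier of norm at most $\sqrt p\,L_gr$.*

*Proof.* Its feasible points are exactly $(x,(x,y))$ with $(x,y)\in C$. This proves the first claim.

Let $y\in S(x)$, and take $\lambda$ from (9). Setting $\theta=y$ shows that $\langle\lambda,g(x,y)\rangle=0$. Thus $y$ minimizes the Lagrangian over $Y$. Put $\mu=\nabla_xg(x,y)^\top\lambda$. For $(\hat x,\theta)\in C$, joint convexity gives

$$
0\ge\langle\lambda,g(\hat x,\theta)\rangle\ge\langle\mu,\hat x-x\rangle+\langle\nabla_yg(x,y)^\top\lambda,\theta-y\rangle.
$$

Convexity of $f(x,\cdot)$ and first-order optimality of $y$ now yield

$$
f(x,\theta)-f(x,y)\ge-\langle\nabla_yg(x,y)^\top\lambda,\theta-y\rangle\ge\langle\mu,\hat x-x\rangle.
$$

This is (9) for the constraint $x-\hat x=0$ and the multiplier $\mu$. ∎

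Composition with $(x,y)\mapsto(x,(x,y))$ increases smoothness constants by a factor of at most two. For the upper bounds, we may therefore work in standard form, with updated constants and multipliers in $\mathcal K^*\cap[-r,r]^d$. Here $\mathcal K^*$ is the dual cone.

**Lemma A.2.** *Suppose $\Phi(0,\cdot)=0$. Suppose also that, for every $\lambda\in[-r,r]^d$, some $w\in W$ satisfies*

$$
\Phi(\xi,w)\ge\langle\lambda,\xi\rangle-\varepsilon^2/4\qquad(\xi\in\mathbb R^d). \tag{15}
$$

*Then $G_\Phi$ satisfies (G1) and $G_\Phi\ge2\rho^2-\varepsilon^2$. It is therefore an $\varepsilon$-gap function, and it is exact if $\varepsilon=0$.*

*Proof.* Choosing $\theta=\pi(x,y)$ and $u=-g(x,\theta)$ in (4) gives $V_\Phi\le v$. The lower bound follows from (2).

If $y\in S(x)$, apply (15) to its multiplier $\lambda$. Since $\langle\lambda,u\rangle\ge0$ on $\mathcal K$, inequality (9) gives $V_\Phi(x,y,w)\ge f(x,y)-\varepsilon^2/4$. This is (G1). ∎

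### A.3 Auxiliary Lemmas

The first lemma transfers regularity from the kernel to the value function.

**Lemma A.3.** *Let $\Phi$ be $C^2$, with $\Phi(0,\cdot)=0$, and coercive in $\xi$ locally uniformly in $w$. Define*

$$
\mathcal E=\{(\xi,w):w\in W,\ \Phi(\xi,w)\le B^2/2\},\qquad A=1+L_f+L_g'\max_{\mathcal E}\|\nabla_\xi\Phi\|.
$$

*Suppose a continuous function $j(\xi)>0$ and a constant $R\ge1$ satisfy*

$$
\nabla^2_{\xi\xi}\Phi\succeq jI\ \text{ and }\ \|\nabla^2\Phi\|\le Rj\ \text{ everywhere},\qquad A^2\le Rj\ \text{ on }\operatorname{conv}\mathcal E. \tag{16}
$$

*Let $\omega$ be a nondecreasing modulus of continuity of $\nabla\Phi$. Then (5) holds. At two points of $C\times W$ at distance $D$, the gradients of $V_\Phi$ differ by at most*

$$
c\big(A^2D+\omega(cD)\big),
$$

*where $c$ depends only on $R$ and $L_g$.*

*Proof.* **Step 1: the gradient.** In the variables $(\theta,\xi)$, problem (4) is coercive and strictly convex, so it has a unique minimizer. In the variables $(\theta,u)$, its feasible set does not depend on the parameters, and its minimizers are locally bounded.

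Danskin's theorem [4, Theorem 4.13 and Remark 4.14] says that such a minimum of $C^1$ functions is differentiable wherever the minimizer is unique, with gradient equal to the partial gradient at that minimizer. This gives (5).

Comparison with $(\theta,\xi)=(y,0)$ gives

$$
\Phi(\xi,w)\le B\|\theta-y\|-\tfrac12\|\theta-y\|^2\le B^2/2.
$$

Thus $(\xi,w)\in\mathcal E$. Optimality in $u$ gives $\lambda\in\mathcal K^*$ and $\langle\lambda,u\rangle=0$. Optimality in $\theta$ shows that $\theta$ minimizes over $Y$ the $1$-strongly convex function

$$
f(x,\cdot)+\langle\lambda,g(x,\cdot)\rangle+\tfrac12\|\cdot-y\|^2.
$$

**Step 2: monotonicity.** Use primes for the second parameter point, and let $\Delta$ mean primed minus unprimed. Write

$$
\square f=f(x,\theta')-f(x,\theta)-f(x',\theta')+f(x',\theta),
$$

and define $\square g$ likewise. Adding the two strong convexity inequalities gives

$$
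\|\Delta\theta\|^2\le\square f+\langle\lambda,\square g\rangle+\langle\Delta\theta,\Delta y\rangle-\langle\Delta\lambda,g(x',\theta')-g(x',\theta)\rangle.
$$

The first three terms on the right sum to at most $AD\|\Delta\theta\|$. For the last term, use

$$
g(x',\theta')-g(x',\theta)=\Delta\xi-\Delta u+g(x,\theta)-g(x',\theta)
$$

and $\langle\Delta\lambda,\Delta u\rangle\le0$. We obtain

$$
\|\Delta\theta\|^2+\langle\Delta\lambda,\Delta\xi\rangle\le AD\|\Delta\theta\|+L_gD\|\Delta\lambda\|. \tag{17}
$$

**Step 3: stability.** Let $J=\int_0^1j(\xi+t\Delta\xi)\,dt$. Integrating the Hessian along the segment from $(\xi,w)$ to $(\xi',w')$ gives

$$
\langle\Delta\lambda,\Delta\xi\rangle\ge J\big(\|\Delta\xi\|^2-RD\|\Delta\xi\|\big),\qquad\|\Delta\lambda\|\le RJ(\|\Delta\xi\|+D).
$$

Also, $AD\|\Delta\theta\|-\|\Delta\theta\|^2\le A^2D^2\le RJD^2$. Substitute these bounds in (17) and divide by $J$:

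$$
\|\Delta\xi\|^2\le R(1+L_g)D(\|\Delta\xi\|+D).
$$

Hence $\|\Delta\xi\|\le c_1D$, where $c_1=1+R(1+L_g)$. It follows that

$$
\|\Delta\nabla\Phi\|\le\Omega:=\omega((c_1+1)D).
$$

A second use of (17) gives $\|\Delta\theta\|\le AD+\sqrt{(c_1+L_g)D\Omega}$. Consequently,

$$
A\|\Delta\theta\|\le2A^2D+(c_1+L_g)\Omega.
$$

Finally, (5) gives $\|\Delta\nabla V_\Phi\|\le A(D+\|\Delta\theta\|)+(1+L_g)\Omega$, which proves the claim. ∎

The next lemma uses the following published result.

**Stong's theorem [18].** *For integers $1\le k<d$, there are a bijection $\chi:\mathbb Z^k\to\mathbb Z^d$ and a constant $c$ such that $\|\chi(a)-\chi(a')\|_\infty\le c\|a-a'\|_\infty^{k/d}$ for all $a,a'$.*

**Lemma A.4.** *For $1\le k<d$, there is a $k/d$-Hölder map $\sigma:\mathbb R^k\to[-r,r]^d$ with $\sigma(W)=[-r,r]^d$.*

*Proof.* Fix an integer $N\ge1$. Tile $\mathbb Z^k$ by cubes with $N^d$ points per side. The image of each tile under $\chi$ has $N^{kd}$ points and $\ell_\infty$ diameter at most $cN^k$.

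Keep the tiles whose images meet $\{0,\dots,N^k\}^d$. These images are disjoint and lie in a cube with at most $((2c+2)N^k)^d$ lattice points. Thus at most $T=\lceil(2c+2)^d\rceil$ tiles are kept.

Translate these tiles into $[0,2TN^d]^k$, at mutual distances at least $N^d$, carrying along the values of $\chi$. The resulting map is $k/d$-Hölder with a constant independent of $N$, because values on different tiles differ by at most $(2c+1)N^k$.

Divide the domain by $2TN^d$ and the range by $N^k$. Extend each coordinate to $\mathbb R^k$ by McShane's formula, and truncate it to $[0,1]$. These maps have uniformly bounded Hölder constants, and their images of $W$ contain the grids of mesh $N^{-k}$ in $[0,1]^d$.

By Arzelà–Ascoli, a subsequence converges locally uniformly. Since $W$ is compact, the limit maps it onto $[0,1]^d$. An affine change of the range finishes the proof. ∎

When $k$ divides $d$, a product of Hilbert curves gives Lemma A.4 directly. The lemma is used only for Theorems 3.2(i) and 3.3(i).

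**Lemma A.5.** *For sufficiently large $c_0$, the kernel (8) satisfies*

$$
\nabla^2_{\xi\xi}\Phi\succeq\tau^{\alpha-1}I,\qquad\|\nabla^2\Phi\|=O(\tau^{\alpha-1}),\qquad\nabla\Phi=(\sigma(w),0)+O(\tau^\alpha), \tag{18}
$$

$$
\Phi(\xi,w)\ge\langle\sigma(w),\xi\rangle+\|\xi\|^{1+\alpha}-\varepsilon^2/4. \tag{19}
$$

*Its gradient has modulus of continuity $\omega(D)=O(\min\{D^\alpha,h^{\alpha-1}D\})$. All implied constants depend only on $d,k,r$.*

*Proof.* Hölder continuity gives $\Sigma(\tau,w)=\sigma(w)+O(\tau^\alpha)$.

Consider a derivative of order $i\in\{1,2\}$ in $(\tau,w)$ of $\tau^{-k}\varphi((w-w')/\tau)$. As a function of $w'$, it has integral zero, has $L^1$ norm $O(\tau^{-i})$, and is supported within distance $\tau$ of $w$. Subtracting $\sigma(w)$ under the integral shows that the corresponding derivative of $\Sigma$ is $O(\tau^{\alpha-i})$.

For $\tau=\sqrt{\|\xi\|^2+h^2}$, we have $\|\xi\|\le\tau$, $\|\nabla\tau\|\le1$ and $\|\nabla^2\tau\|\le1/\tau$. Therefore $\Phi_1=\langle\Sigma(\tau,w),\xi\rangle$ satisfies

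$$
\Phi_1=\langle\sigma(w),\xi\rangle+O(\tau^{1+\alpha}),\qquad\nabla\Phi_1=(\sigma(w),0)+O(\tau^\alpha),\qquad\nabla^2\Phi_1=O(\tau^{\alpha-1}).
$$

The Hessian of $\tau^{1+\alpha}$ is

$$
(1+\alpha)\tau^{\alpha-1}\big(I-(1-\alpha)\xi\xi^\top/\tau^2\big).
$$

Its eigenvalues lie between $\alpha\tau^{\alpha-1}$ and $2\tau^{\alpha-1}$. Taking $c_0$ large proves (18) and (19).

Since $\tau\ge h$, the gradient is $O(h^{\alpha-1})$-Lipschitz. For the Hölder bound, take two points at distance $D$. If $\tau\ge2D$ at one of them, then $\tau\ge D$ on the joining segment, and the Hessian bound gives a gradient difference of $O(D^\alpha)$. Otherwise, the last estimate in (18) and Hölder continuity of $\sigma$ give the same bound. ∎

The final lemma is the main step in the lower bounds of Theorems 3.2 and 3.3.

**Lemma A.6.** *Consider a grid instance, fix one index $j$, and omit that subscript. Let $k\le d$ and $\alpha\in(0,1]$. Suppose there is an $(H,\alpha)$-smooth $(\kappa/2)$-gap function with $k$ auxiliary variables and*

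$$
H\le\frac{Mh^{1-\alpha}}{150d}. \tag{20}
$$

*Then $N^dh^k\le(4d)^{d/2}$.*

*Proof.* **Step 1: solutions and their neighbors.** For $a\in\Gamma$, we have $\Psi(a,\cdot)\equiv\psi(a)$. By Lemma 4.1, $P(a)$ has a witness $w_a$.

Let $x\in\Gamma'$. The open ball of radius $h$ about $x$ lies in $I^d$. Every tangency point in (14) that does not belong to $\Gamma'$ lies outside this ball.

For such a point $a$, let $a'$ lie on the segment $[x,a]$ at distance $h$ from $x$. If $a\ne a'$, the affine function $T_a-T_{a'}$ is nonnegative at $a$ and nonpositive at $a'$. It is therefore nonpositive at $x$. In all cases,

$$
T_a(x)\le T_{a'}(x)=\psi(x)-Mh^2/2=\psi(x)-\kappa^2.
$$

The pieces indexed by $\Gamma'$ have maximum $\psi(x)-\kappa s$ at $b=x$. Hence $\Psi(x,s)=\psi(x)-\kappa s$ for $0\le s\le\kappa$. Lemma 4.1 and (G2) give

$$
G(P(x),w)\ge\kappa^2/4\qquad(x\in\Gamma',\ w\in W). \tag{21}
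$$

On $\Gamma\cup\Gamma'$, we have $P(x)=(x,(x,0,\psi(x)))$, so $\|P(x)-P(x')\|\le2\|x-x'\|_1$.

**Step 2: the gradient at a witness determines $\nabla\psi$ approximately.** At $(P(a),w_a)$, put

$$
\zeta=\nabla_xG+\nabla_bG,\qquad\mu=\partial_tG.
$$

We have $\psi(a\pm he_i)-\psi(a)=\pm h\,\partial_i\psi(a)+\kappa^2$. By (20), the Taylor remainder of $G(\cdot,w_a)$ between $P(a)$ and $P(a\pm he_i)$ is at most $H(2h)^{1+\alpha}\le\kappa^2/8$. Thus (G1) and (21) give, for both signs,

$$
\kappa^2/8\le\pm h\big(\zeta_i+\mu\,\partial_i\psi(a)\big)+\mu\kappa^2.
$$

Adding the two inequalities gives $\mu\ge1/8$. Dividing each by $\mu h$ shows that $\nu_i:=-\zeta_i/\mu$ satisfies

$$
|\nu_i-\partial_i\psi(a)|\le Mh/2. \tag{22}
$$

Since $Mh\le1/4$ by (13), we also have $|\nu_i|\le2$.

**Step 3: witnesses are separated.** Take distinct $a,a'\in\Gamma$, and use primes for quantities at $a'$. Choose $i$ with

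$$
|a_i-a_i'|=D:=\|a-a'\|_\infty\ge2h.
$$

By (22), $|\nu_i-\nu_i'|\ge MD-Mh\ge MD/2$. The identity

$$
\mu(\nu_i'-\nu_i)=(\zeta_i-\zeta_i')+\nu_i'(\mu-\mu')
$$

therefore gives

$$
MD/16\le3\,\|\nabla G(P(a),w_a)-\nabla G(P(a'),w_{a'})\|.
$$

Suppose $\|w_a-w_{a'}\|<h$. The two arguments of $\nabla G$ are then within distance $3dD$. By (20), the right side is at most

$$
9dHD^\alpha\le9dHh^{\alpha-1}D\le\tfrac{9}{150}MD<MD/16,
$$

a contradiction.

Thus $W$ contains $N^d$ points at mutual distances at least $h$. If $k=0$, this forces $N=1$. If $k\ge1$, then $W$ can be covered by at most $(2\sqrt k/h)^k$ cubes of diameter less than $h$, since $h\le1$. In both cases, $N^dh^k\le(4d)^{d/2}$. ∎

### A.4 Proof of Theorem 3.1

**(i)** Use the kernel (7). Given $\lambda\in[-r,r]^d$, choose $w$ with $r(2w_i-1)=\lambda_i$ for $i\le k$. Completing the square gives

$$
\Phi(\xi,w)-\langle\lambda,\xi\rangle\ge-\frac{(d-k)r^2}{2\beta}\ge-\frac{\varepsilon^2}{4}.
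$$

Lemma A.2 applies. For $k=d$, take $\beta=1$ and apply that lemma with $\varepsilon=0$. The function $V_\Phi$ is a minimum of affine functions of $w$, so $G_\Phi$ is convex in $w$.

In Lemma A.3, take $j=\beta$. We have $\|\nabla^2\Phi\|\le\beta+2r$. On $\mathcal E$,

$$
\|\nabla_\xi\Phi\|^2\le dr^2+2\beta\Phi\le dr^2+\beta B^2.
$$

Thus $A^2=O(\beta)$, and (16) holds with $R$ independent of $\varepsilon$. It follows that $G_\Phi$ is $O(\beta)$-smooth. If $g$ is affine, then $A=1+L_f$, which proves the last assertion.

**(ii)** Use the instance (12), and put $\mathcal S=\{x:\|x\|_1=\kappa^2\}$.

*A continuous choice of approximate witnesses.* For $x\in\mathcal S$, consider the step

$$
w\mapsto\operatorname{Proj}_W\Big(w-\frac{\nabla_wG(P(x),w)}{L+1}\Big).
$$

This map is continuous in $(x,w)$. It never increases $G(P(x),\cdot)$, and it strictly decreases it unless $w$ is stationary.

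Since $G$ is trap-free, the compact set

$$
\{(x,w)\in\mathcal S\times W:G(P(x),w)\ge\varepsilon^2/2\}
$$

contains no stationary point. The decrease on this set is therefore bounded below by a positive constant. As $G$ is bounded, a fixed finite number of steps from $w=0$ produces a continuous map $w:\mathcal S\to W$ with

$$
G(P(x),w(x))\le\varepsilon^2/2. \tag{23}
$$

*Two antipodal points receive the same $w$.* Let $Z_k$ be the $k$-skeleton of $[-1,1]^d$. Its points have at least $d-k$ coordinates equal to $\pm1$. As the $k$-skeleton of a contractible complex, it is $(k-1)$-connected.

There is consequently a continuous odd map from the sphere $\mathbb S^k$ to $Z_k$. To construct it, start with two opposite vertices. In each successive dimension, extend over one hemisphere by connectivity and over the other by oddness.

The Borsuk–Ulam theorem [12] states that every continuous map $\mathbb S^k\to\mathbb R^k$ identifies two antipodal points. Apply it to the composition of our odd map with $z\mapsto w(\kappa^2z/\|z\|_1)$. We obtain $x\in\mathcal S$ such that

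$$
w(x)=w(-x),\qquad\|x\|^2\le\|x\|_1\|x\|_\infty\le\frac{\kappa^4}{d-k}.
$$

*The midpoint.* The point $P(0)$ is the midpoint of $P(x)$ and $P(-x)$, and $\|P(x)-P(0)\|^2=2\|x\|^2$. By (G2), smoothness and (23),

$$
\varepsilon^2\le G(P(0),w(x))\le\frac{\varepsilon^2}{2}+L\|x\|^2\le\frac{\varepsilon^2}{2}+\frac{16L\varepsilon^4}{d-k}.
$$

Hence $L\ge(d-k)/(32\varepsilon^2)$. ∎

**Remark.** The trap-free property was used only to obtain (23). The same lower bound holds whenever any continuous rule supplies witnesses to that accuracy.

### A.5 Proof of Theorem 3.2

**(i)** The case $k=0$ is contained in Theorem 3.1. For $k\ge1$, use (8) with $\alpha=k/d$. Surjectivity of $\sigma$ and (19) give (15), so $G_\Phi$ is an $\varepsilon$-gap function.

By (19), the kernel is coercive, and $\mathcal E$ is bounded uniformly in $\varepsilon$. Since $h\le1$, estimate (18) bounds $A$ uniformly. It also follows that $j=\tau^{\alpha-1}$ is uniformly bounded below on $\operatorname{conv}\mathcal E$. Thus (16) holds with $R$ independent of $\varepsilon$.

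Lemmas A.3 and A.5 now give

$$
\|\Delta\nabla G_\Phi\|\le c\big(D+\min\{D^\alpha,h^{\alpha-1}D\}\big). \tag{24}
$$

Finally, $h^{\alpha-1}=O(\varepsilon^{-2(1-\alpha)/(1+\alpha)})=O(E)$.

**(ii)** Let $\eta=1/(2500d)$. Use the grid instance with the single triple

$$
M=\eta E,\qquad h=\varepsilon\sqrt{8/M},\qquad N=\Big\lfloor\frac1{4Mh}\Big\rfloor.
$$

Then $\kappa=2\varepsilon$ and $M\ge d$. Moreover,

$$
Mh=\sqrt{8\eta}\,\varepsilon^{2k/(d+k)}<\tfrac14,\qquad h\ge\varepsilon^{2d/(d+k)}.
$$

Thus $N\ge1$ and $\ell\le4Nh\le1/M\le1/d$, which verifies (13). There are finitely many affine pieces in (14), so $Y$ is a polytope.

Since $N\ge1/(8Mh)$,

$$
N^dh^k\ge(512\eta)^{-d/2}>(4d)^{d/2}.
$$

By Lemma A.6, condition (20) must fail for $H=L$ and $\alpha=1$. Therefore

$$
L>\frac{M}{150d}\ge10^{-6}d^{-2}E.\qquad∎
$$

### A.6 Proof of Theorem 3.3

**(i)** The case $k=d$ is contained in Theorem 3.1. For $k<d$, consider the functions $G_\Phi$ of Section A.5 as $\varepsilon\to0$.

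Their gradients are uniformly bounded by (5) and (18). By (24) and compactness of $C\times W$, these gradients are also uniformly $k/d$-Hölder. Each function takes a value in $[-\varepsilon^2,0]$, so the functions themselves are uniformly bounded.

By Arzelà–Ascoli, a subsequence converges uniformly, together with its gradients, to a $C^{1,k/d}$ function $G$. Lemma A.2 gives $G\ge2\rho^2$. Uniform convergence also preserves the inequality $\min_{w\in W}G(x,y,w)\le0$ for $y\in S(x)$. Hence $G$ is exact.

**(ii)** Let $(\beta_j)_{j\ge1}$ list the rationals in $(0,1)$, each infinitely often. Choose integers $N_j\ge2^{j^2}$ so large that, with $h_j=N_j^{-1/\beta_j}$,

$$
\ell_j=2(N_j+1)h_j\le2^{-j}/d.
$$

Put $M_j=2^{-j}/\ell_j$. Then (13) holds, and these triples define one grid instance.

Suppose this instance has an exact $(H,\alpha)$-smooth gap function with $k<\alpha d$. Choose a rational $\beta$ with $k/d<\beta<\alpha$. Along the indices with $\beta_j=\beta$,

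$$
M_jh_j^{1-\alpha}\ge2^{-j-2}N_j^{\alpha/\beta-1}\to\infty,\qquad N_j^dh_j^k=N_j^{d-k/\beta}\to\infty.
$$

The first limit shows that (20) eventually holds. The second then contradicts Lemma A.6. ∎

### A.7 Proof of Proposition 3.4

Let $\kappa=2\varepsilon$, $X=[-2,2]$ and $y=(s,t)\in Y=[-3,3]^2$. Take

$$
f=t+\tfrac12(t^2+s^2),\qquad g=(x-t,\ -x-t,\ \kappa^2-\kappa s-t).
$$

For fixed $s$, the best value of $t$ is $\max\{|x|,\kappa^2-\kappa s\}$. Every solution therefore has $0\le s\le\kappa$ and $0\le t\le2$, so it is interior to $Y$. The constraints are affine, and stationarity in $t$ gives $\sum_i\lambda_i=1+t\le3$. Thus Assumption 3.2 holds with $r=3$.

Direct minimization gives $y^*(\kappa^2)=(0,\kappa^2)$ and $y^*(0)=(\kappa,0)$. Put

$$
P=(\kappa^2,(0,\kappa^2)),\qquad P'=(0,(0,\kappa^2)).
$$

Both points lie in $C$, and $\rho(P')\ge\varepsilon$ by (3).

Let $w$ be a witness for $P$. The nonnegative function $G(\cdot,w)$ vanishes at $P$, which is interior to $X\times Y$. Its gradient therefore vanishes there. By (G2) and smoothness,

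$$
\varepsilon^2\le G(P',w)\le\frac L2\|P-P'\|^2=8L\varepsilon^4.
$$

Hence $L\ge1/(8\varepsilon^2)$. ∎
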